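\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Act}{\mathcal{L}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Pres}{\mathcal{M}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Until}[1]{\Phi_1\ U^{#1}_{\bowtie p}\ \Phi_2}
\newcommand{\AUntil}[1]{\Phi_1\ AU^{#1}_{\bowtie p}\ \Phi_2}

\begin{document}

\title{A Short Proof of Bisimulation Invariance for CTL\$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic CTL\$ of Buchholz and Kemper describes finite automata with weights
in a semiring. Their main theorem says that bisimilar states satisfy the same
formulas. This paper gives a short proof. The matrices that preserve the
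vectors constant on bisimulation classes are closed under sums and products,
and this fact settles all weighted operators in one step. Unbounded until is
included whenever its defining sum exists and is distributive. The universal
until operator has a matrix form and a path form. With the matrix form the
theorem holds over every semiring. With the path form it holds over the
zero-sum-free semirings, which include the ordered semirings assumed by
Buchholz and Kemper, and an automaton with three states shows that it holds
over no others.
\end{abstract}

\section{Introduction}

A model checker often merges bisimilar states before it evaluates a formula.
This is sound only if the logic cannot separate such states. For CTL and
unweighted systems, that fact is classical \cite{BCG88}. Buchholz and Kemper
\cite{BK03} introduced CTL\$, which extends CTL to automata over semirings in
the style of the probabilistic logic PCTL \cite{HJ94}. They showed that it is
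invariant under weighted bisimulation; this is the last theorem in Section~5 of
their paper.

Their proof works with the classes of the largest bisimulation and treats the
operators one at a time. It has inductions on the nesting of the one-step
operator, on the number of until operators, on the time bound, and on the
exponent of a matrix power. The induction on time reaches only finite bounds,
and the details for the universal until operator $AU$ are omitted. (A journal
version appeared as \cite{BK10}. We have not seen its full text, and all
comparisons here are with \cite{BK03}.)

The other standard way to show that bisimulation preserves a quantity is to
build the quotient automaton and to prove
$\m M_a\m V=\m V\widehat{\m M}_a$, where $\m V$ assigns states to classes and
$\m M_a$, $\widehat{\m M}_a$ are the two transition matrices. This method comes
from the lumping of Markov chains \cite{KS60} and is developed for automata in
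\cite{Bu08,Tr09,LS22}. To apply it to CTL\$, one has to pair each matrix in the
semantics with its counterpart in the quotient, and then compare satisfaction
in two automata.

The proof in this paper stays in one automaton and uses any one bisimulation.
Every weight that a formula inspects is an entry of $\m W\m e$, where $\m e$ is
the vector of ones and $\m W$ is built by sums and products from transition
matrices and diagonal matrices. These building blocks preserve the vectors that
are constant on classes, so $\m W$ does too. This gives a single induction on
the formula, with one case for all weighted operators and all time bounds. No
quotient is built and no matrix power is computed. For the bound $\infty$ we
need only that the infinite sum in the semantics exists and is distributive.

The operator $AU$ is defined in \cite{BK03} by a condition on paths, but the
proof there concerns a matrix condition. The two are identified under the
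assumption that the semiring is ordered, with monotone operations and least
element $0$. We treat both conditions. The matrix condition needs no
assumption on the semiring. The path condition needs one more short argument
and the assumption that nonzero weights cannot add up to $0$. This assumption
follows from the one in \cite{BK03}, and we show that it is necessary.

The ingredients are not new. That lumpability means preservation of the vectors
constant on classes goes back to Kemeny and Snell \cite{KS60}. The closest proof
in method is that of Mio \cite[Proposition~8]{Mi13}, who shows by induction
that the formulas of real-valued modal logics denote functions constant on
classes. Matching paths step by step is the usual argument for CTL
\cite{BCG88}, and the role of cancellation in weighted bisimulation was studied
by Gumm and Schr\"oder \cite{GS01}. Our contribution is the short, complete
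proof for CTL\$ that these ideas allow, together with the exact condition for
$AU$. The proof relies on none of the cited results.

Sections~\ref{sec:automata} and~\ref{sec:logic} recall the automata and the
logic. Section~\ref{sec:bisim} contains the theorem and its proof.
Section~\ref{sec:examples} looks at particular semirings, and
Section~\ref{sec:concl} concludes.

\section{Weighted Automata}
\label{sec:automata}

Throughout, $(\K,+,\cdot,0,1)$ is a semiring with $0\neq1$. Multiplication need
not be commutative.

\begin{definition}
The semiring $\K$ is \emph{zero-sum-free} if $r+s=0$ implies $r=s=0$.
\end{definition}

The ordered semirings assumed in \cite{BK03} have this property: from $0\le s$
we get $r\le r+s$, so $r+s=0$ forces $r=0$, and likewise $s=0$.

\begin{definition}
A \emph{weighted automaton} over $\K$ and a finite alphabet $\Act$ consists of
a set $\St$ of $n<\infty$ states, initial and final weights
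$\alpha,\beta:\St\to\K$, and a matrix $\m M_a\in\K^{\St\times\St}$ for each
$a\in\Act$. Each state $x$ carries a set $AP(x)$ of atomic propositions.
\end{definition}

We put $\m M=\sum_{a\in\Act}\m M_a$, and
$\m M_a(x,C)=\sum_{z\in C}\m M_a(x,z)$ for $C\subseteq\St$. The diagonal
matrices with diagonals $\alpha$ and $\beta$ are $\m D_\alpha$ and
$\m D_\beta$, and $\m e$ is the column vector of ones. There is a
\emph{transition} $x\xrightarrow{a}z$ if $\m M_a(x,z)\neq0$. A \emph{path}
$x_0\xrightarrow{a_1}x_1\xrightarrow{a_2}\cdots$ is \emph{maximal} if it is
infinite or ends in a state with no outgoing transition.

Infinite sums occur only for the time bound $\infty$, and they need not be
defined for all sequences. We assume that they are \emph{distributive}: if
$\sum_k r_k$ and $\sum_k s_k$ exist and $c\in\K$, then
$\sum_k(r_k+s_k)=\sum_k r_k+\sum_k s_k$ and $\sum_k r_kc=(\sum_k r_k)c$. This
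holds in closed semirings, which are the setting for infinite sums in
\cite{BK03}, and for convergent real series. Matrices are summed entrywise, so
for every column vector $\m v$
\begin{equation}
\label{eq:sum}
\Big(\sum_k\m W_k\Big)\m v=\sum_k\m W_k\m v
\end{equation}
whenever the sum on the left exists.

\section{The Logic CTL\$}
\label{sec:logic}

\begin{definition}
The formulas of CTL\$ are the atomic propositions and, for formulas $\Phi_1$
and $\Phi_2$, the expressions
\[
\neg\Phi_1,\qquad \Phi_1\vee\Phi_2,\qquad [a]_{\bowtie p}.\Phi_1,\qquad
\Until{t},\qquad \AUntil{t}.
\]
Here $a\in\Act$, $p\in\K$, $t\in\{0,1,2,\dots\}\cup\{\infty\}$, and $\bowtie$
is one of $<,\le,=,\ge,>$.
\end{definition}

We use no property of $\bowtie$; it may be any binary relation on $\K$. Atomic
propositions and Boolean connectives have their usual meaning. For the other
operators, let $\m I_\Phi$ be the diagonal matrix with $1$ at the states that
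satisfy $\Phi$ and $0$ elsewhere. Given $\Phi_1$ and $\Phi_2$, put
$\m J=\m I_{\Phi_1\wedge\neg\Phi_2}$ and
\begin{equation}
\label{eq:blocks}
\m P=\m J\m M\m J,\qquad
\m Q=\m J\m M\m I_{\Phi_2},\qquad
\m F=\m J\m M\m I_{\neg\Phi_1\wedge\neg\Phi_2},\qquad
\m N_t=\sum_{0\le k<t}\m P^k .
\end{equation}
Thus $\m P$ holds the steps on which the until condition stays open, $\m Q$
those on which it succeeds, and $\m F$ those on which it fails. The semantics
of \cite[Section~3]{BK03} now reads as follows. A state $x$ satisfies a formula
in the table if and only if $(\m W\m e)(x)\bowtie p$.
\begin{equation}
\label{eq:sem}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l}
\text{formula} & \m W\\ \hline
{[a]}_{\bowtie p}.\Phi_1 & \m M_a\m I_{\Phi_1}\\
\Until{0} & \m D_\alpha\m I_{\Phi_2}\m D_\beta\\
\Until{t},\quad 0<t\le\infty & \m D_\alpha\m N_t\m Q\m D_\beta
\end{array}
\end{equation}
A formula is \emph{defined} on an automaton if all sums $\m N_\infty$ that it
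requires exist. This is automatic if its time bounds are finite or $\K$ is
closed.

Finally, $x$ satisfies $\AUntil{t}$ if it satisfies $\Until{t}$ and passes a
further test. There are two forms of this test.
\begin{itemize}
\item \emph{Path test.} Every maximal path from $x=x_0$ has a position
$j\le t$ such that $x_j\models\Phi_2$ and
$x_i\models\Phi_1\wedge\neg\Phi_2$ for all $i<j$.
\item \emph{Matrix test} \cite[equation~(6)]{BK03}. We have $(\m W\m e)(x)=0$
for
\begin{equation}
\label{eq:au}
\m W=\m D_\alpha(\m N_t\m F+\m P^t).
\end{equation}
The test is omitted for $t=0$. For $t=\infty$ it is applied with $n$ in place
of $t$, as in \cite[Section~4]{BK03}.
\end{itemize}
The two tests can disagree, for instance at a state without outgoing
transitions, so we do not derive one case from the other.

\section{Invariance under Bisimulation}
\label{sec:bisim}

\begin{definition}
An equivalence relation $\Rel$ on $\St$ is a \emph{bisimulation} if all
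$(x,y)\in\Rel$ satisfy $\alpha(x)=\alpha(y)$, $\beta(x)=\beta(y)$,
$AP(x)=AP(y)$ and
\[
\m M_a(x,C)=\m M_a(y,C)\qquad
\text{for every $a\in\Act$ and every class $C$ of $\Rel$.}
\]
We write $x\sim y$ if some bisimulation contains $(x,y)$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $x\sim y$ be states of a weighted automaton over $\K$, and let $\Phi$ be a
CTL\$ formula that is defined on this automaton. Then
\[
x\models\Phi\iff y\models\Phi
\]
in each of the following cases:
\begin{enumerate}
\item $\K$ is any semiring, and $AU$ does not occur or is read with the matrix
test;
\item $\K$ is zero-sum-free, and $AU$ is read with the path test.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a bisimulation that contains $(x,y)$. Call a vector or a formula
\emph{invariant} if its value is constant on each class, and let $\Pres$ be the
set of matrices that map invariant column vectors to invariant column vectors.
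The set $\Pres$ is closed under products and, by \eqref{eq:sum}, under finite
and infinite sums. It contains every diagonal matrix with an invariant
diagonal, in particular the identity, $\m D_\alpha$ and $\m D_\beta$. It also
contains each $\m M_a$: if $\m v$ has the value $v_C$ on the class $C$, then
\[
(\m M_a\m v)(u)=\sum_C\m M_a(u,C)\,v_C ,
\]
and the right side depends only on the class of $u$.

We show by induction on $\Phi$ that $\Phi$ is invariant. This is clear for
atomic propositions, $\neg$ and $\vee$. For the other operators, the induction
hypothesis gives $\m I_\Psi\in\Pres$ for every Boolean combination $\Psi$ of
the operands. So all matrices in \eqref{eq:blocks}--\eqref{eq:au} lie in
$\Pres$. As $\m e$ is invariant, so is each $\m W\m e$, and so is the outcome
of comparing its entries with $p$ or $0$.

Only the path test remains, with $\K$ zero-sum-free. Let $u,u'$ be in the same
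class, and let $u\xrightarrow{a}z$ with $z$ in the class $C$. Then
$\m M_a(u',C)=\m M_a(u,C)\neq0$, so $u'\xrightarrow{a}z'$ for some $z'\in C$.
In particular, $u$ has an outgoing transition if and only if $u'$ has one.
Repeating this step, we see that the maximal paths from $u$ and from $u'$ run
through the same sequences of classes. Since $\Phi_1$ and $\Phi_2$ are
invariant, these sequences determine the outcome of the path test.
\end{proof}

States of two different automata are compared in their disjoint union, to which
the theorem applies as it stands.

The proof is not sensitive to the small variations in the semantics found in
\cite{BK03}. The algorithm there also counts the path of length $0$ when
$t>0$. This adds $\m D_\alpha\m I_{\Phi_2}\m D_\beta\in\Pres$ to the last
matrix in \eqref{eq:sem}. One may also restrict the path test to infinite
paths, or to paths whose first state has nonzero initial weight, since the
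matching of paths preserves both properties.

\section{Examples with Specific Semirings}
\label{sec:examples}

\subsection{Semirings without cancellation}

The Boolean, probabilistic, max/plus, min/plus and max/min automata of
\cite{BK03} have weights in zero-sum-free semirings, so both parts of
Theorem~\ref{thm:main} apply. All formulas are defined once the probabilistic
and max/plus semirings are completed by $\infty$, with the convention that the
zero of the semiring annihilates $\infty$. The theorem also covers weights that
are not totally ordered and do not commute. An example is the semiring of
languages over an alphabet, with union and concatenation, compared by
inclusion.

\subsection{Semirings with cancellation}

Part~1 of the theorem applies to $\mathbb Z$ and to fields. Part~2 cannot be
extended to them, or to any further semiring.

\begin{example}
Suppose that $\K$ is not zero-sum-free, and choose $r\neq0$ and $s$ with
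$r+s=0$. Take states $x,y,g$, in this order, a single label, $\alpha=\beta=1$
and
\[
\m M=\begin{pmatrix} r&s&1\\ 0&0&1\\ 0&0&1\end{pmatrix}.
\]
The only atomic proposition is $\mathit{ok}$, and it holds only in $g$. Both
$x$ and $y$ send weight $0$ into $\{x,y\}$ and weight $1$ into $\{g\}$, so this
partition is a bisimulation. Both states satisfy
$(\neg\mathit{ok})\ U^1_{=1}\ \mathit{ok}$. The only maximal path from $y$ is
$y,g,g,\dots$, whereas $x$ has the path $x,x,x,\dots$ Hence, with the path
test, $(\neg\mathit{ok})\ AU^1_{=1}\ \mathit{ok}$ holds in $y$ and fails in
$x$.
\end{example}

The theorem in \cite{BK03} is stated without a hypothesis on $\K$. With the
path test it must therefore be read under an assumption such as the order
assumption made earlier in that paper, and zero-sum-freeness is the weakest
possible one.

\section{Conclusions}
\label{sec:concl}

Bisimulation invariance of the weighted operators of CTL\$ follows from one
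fact: transition matrices preserve the vectors that are constant on classes.
The same argument covers any further operator that tests $(\m W\m e)(x)$ for a
matrix $\m W$ built by sums and products from $\m M_a$, $\m D_\alpha$,
$\m D_\beta$ and the matrices $\m I_\Phi$ of its operands. Apart from the
existence and distributivity of infinite sums, only the path form of $AU$
restricts the semiring. That form is invariant on all automata over $\K$
exactly when $\K$ is zero-sum-free.

\end{document}
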